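# COLLINEAR CONTACT POINTS IN NONLINEAR FENCHEL DUALITY AND A TWO-SET MEAN VALUE IDENTITY

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Mean value theorem, Fenchel duality, sandwich theorem, minimax.

## 1. INTRODUCTION

In the classical mean value theorem, the derivative is evaluated on the very segment along which it is applied. The two-set inequality of Clarke and Ledyaev [2] loses this feature, and so does the equivalent duality theorem of Lewis and Ralph [3]: the point is only known to lie somewhere in a convex set. We ask whether the segment can be restored. The following two results show that it can, and that both inequalities come from identities. Throughout, $\partial$ is the Clarke derivative [1], or the usual subdifferential when the function is convex.

**THEOREM 1.** Suppose that $X,Y\subset\mathbb R^m$ are nonempty, compact and convex, and that the real function $f$ is Lipschitz near the convex hull of $X\cup Y$. Then there is a Borel map $t\mapsto(x_t,y_t,\zeta_t)$ from $[0,1]$ to $X\times Y\times\mathbb R^m$ such that, for every $t$,

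$$\zeta_t\in\partial f\big((1-t)x_t+ty_t\big),\qquad \langle\zeta_t,y_t-x_t\rangle=\min_{x\in X,\,y\in Y}\langle\zeta_t,y-x\rangle, \tag{1}$$

and

$$\min_Y f-\max_X f=\int_0^1\langle\zeta_t,y_t-x_t\rangle\,dt .$$

**THEOREM 2.** Suppose that $\phi,\psi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ are closed proper convex functions whose domains lie in a compact convex set $C$, and that the real function $\theta$ is Lipschitz near $C$. Write $\pi(\xi)=\phi^*(\xi)+\psi^*(-\xi)$, and call a triple $(x,y,\xi)$ *aligned at* $t\in[0,1]$ if

$$\xi\in\partial\phi(x),\qquad -\xi\in\partial\psi(y),\qquad \xi\in\partial\theta\big((1-t)x+ty\big).$$

(a) There is a Borel map $t\mapsto(x_t,y_t,\xi_t)$, whose value at each $t\in[0,1]$ is aligned at $t$, such that

$$\max_C(\theta-\phi)+\max_C(-\theta-\psi)=\int_0^1\pi(\xi_t)\,dt. \tag{2}$$

(b) If $\phi\ge\theta\ge-\psi$ on $C$, then for some $t\in[0,1]$ there is a triple $(x,y,\xi)$, aligned at $t$, with

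$$\pi(\xi)\le0\qquad\text{and}\qquad\theta\big((1-t)x+ty\big)=(1-t)\phi(x)-t\psi(y). \tag{3}$$

Consider first what these results say for continuously differentiable functions. When $X$ and $Y$ are points, theorem 1 is the fundamental theorem of calculus. In general its force is that the same pair $(x_t,y_t)$ appears in both halves of (1).

Theorem 2(b) says that *there are three collinear points, on the graphs of $\phi$, $\theta$ and $-\psi$, at which the graphs have parallel tangent or supporting hyperplanes, lying in the same order as the functions.* The case of indicator functions $\phi=\delta_X$ and $\psi=\delta_Y$ is purely geometric. Suppose that $\theta<0$ on $X$, that $\theta>0$ on $Y$, and that $0$ is a regular value of $\theta$. Then the hypersurface $\{\theta=0\}$ has a tangent hyperplane which weakly separates $X$ from $Y$, at a point on a segment joining points where parallel hyperplanes support $X$ and $Y$.

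The Clarke–Ledyaev inequality [2, corollary 4.1], in finite dimensions, provides a point $z$ in the convex hull of $X\cup Y$ and $\zeta\in\partial f(z)$ with $\langle\zeta,y-x\rangle\ge\min_Yf-\max_Xf$ for all $x\in X$ and $y\in Y$. It follows from theorem 1 on choosing $t$ where the integrand is at least its mean. Under the hypotheses of theorem 2(b), Lewis and Ralph [3, theorem 2] obtain $\xi\in\partial\theta(C)$ with $\pi(\xi)\le0$. Their result was developed by Lewis and Lucchetti [4], and by Borwein and Fitzpatrick [5], who bound $\pi(\xi)$ by the left side of (2) for some $\xi\in\partial\theta(C)$. For more recent multidirectional inequalities in Banach spaces, see [6, 7]. As far as we know, none of this work relates the position of the point to the contact points of the two convex sets or functions.

In a precise sense, theorem 2(b) leaves nothing further to localize. Define

$$h_t(\xi)=(1-t)\phi^*(\xi)-t\psi^*(-\xi)=\phi^*(\xi)-t\pi(\xi).$$

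The affine function $\langle\xi,\cdot\rangle-h$ lies between $-\psi$ and $\phi$ exactly when $\phi^*(\xi)\le h\le-\psi^*(-\xi)$. The affine separators are therefore the functions

$$\langle\xi,\cdot\rangle-h_t(\xi),\qquad \pi(\xi)\le0,\quad 0\le t\le1. \tag{4}$$

If $\xi\in\partial\phi(x)$, $-\xi\in\partial\psi(y)$ and $c=(1-t)x+ty$, then the Fenchel equality [12, theorem 23.5] gives

$$(1-t)\phi(x)-t\psi(y)=\langle\xi,c\rangle-h_t(\xi). \tag{5}$$

Let $T$ be the set of all triples $(c,\langle\xi,c\rangle-h_t(\xi),\xi)$ obtained in this way with $\pi(\xi)\le0$. It depends only on $\phi$ and $\psi$. Call a subset of $C\times\mathbb R\times\mathbb R^m$ *unavoidable* if, for every $\theta$ as in theorem 2(b), it contains a point $(c,\theta(c),\xi)$ with $\xi\in\partial\theta(c)$. Theorem 2(b) says that $T$ is unavoidable.

**PROPOSITION 3.** In the setting of theorem 2, suppose that $\phi$ and $\psi$ are strictly convex on their domains and that $\pi$ takes a negative value. Then $T$ is closed, and no proper closed subset of $T$ is unavoidable.

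*Proof.* The conjugates are finite and continuously differentiable, and $x=\nabla\phi^*(\xi)$, $y=\nabla\psi^*(-\xi)$. Thus $T$ is parametrized continuously by $(t,\xi)\in[0,1]\times\{\pi\le0\}$. Since $\xi$ is one of the coordinates, $T$ is closed.

If $\pi(\xi)<0$, then $t\mapsto h_t(\xi)$ is injective. Hence, when $\theta$ is the affine function (4), the only point of $T$ of the form $(c,\theta(c),\theta'(c))$ is the one with parameters $(t,\xi)$. An unavoidable subset of $T$ must contain all these points, and they are dense in $T$ because $\pi$ is convex. ■

Thus, in the strictly convex case, we have marked one point on each separator with $\pi(\xi)<0$, and one segment on each separator with $\pi(\xi)=0$. Every sandwiched function is tangent to some separator at a marked point. This is a delicate property: in Section 3 we give a planar example where it is destroyed by arbitrarily small smooth displacements of the marks.

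When $X=\{x\}$ and $f$ is smooth, theorem 1 has a short explanation: differentiate the minimum of $f$ over $(1-t)x+tY$ with respect to $t$. With two sets one must maximize over one while minimizing over the other, so we use a saddle value, in the manner of Rabinowitz [8]. The idea of following a minimax critical value as a parameter varies is borrowed from the theory of generating functions of Chaperon [9] and Viterbo [10]; see Wei [11] for Lipschitz data. Lemma 5 below is a statement of that known type, and we prove it in full. The contribution here is to apply this idea to the path $h_t$, which runs from a convex function to a concave one, and to identify the values at its two ends.

## 2. THE PROOFS OF THEOREM 1 AND THEOREM 2

We work under the standing hypotheses of theorem 2, and write $B$ for the closed unit ball. Extending $\theta$ from a neighbourhood of $C$, we may assume that it is Lipschitz on $\mathbb R^m$. Choose a Lipschitz constant $K>0$ so large that $C\subset KB$. Then $\phi^*$ and $\psi^*$ are finite, their subgradients lie in $C$, and they too have Lipschitz constant $K$.

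For $t\in[0,1]$ and $z=(c,\xi)\in\mathbb R^m\times\mathbb R^m$, define

$$G_t(z)=\theta(c)-\langle\xi,c\rangle+h_t(\xi).$$

Let $\Gamma$ be the family of continuous maps $\gamma:\mathbb R^m\to\mathbb R^m\times\mathbb R^m$, written $\gamma(u)=(c(u),\xi(u))$, for which $c(u)+\xi(u)-u$ is bounded. Put

$$\sigma(t)=\inf_{\gamma\in\Gamma}\ \sup_{u\in\mathbb R^m}G_t(\gamma(u)). \tag{6}$$

We say that *the data are smooth* if $\theta$, $\phi^*$ and $\psi^*$ are infinitely differentiable. We treat this case first.

**LEMMA 4.** If the data are smooth, then $\sigma(0)=\max_C(\theta-\phi)$ and $\sigma(1)=\min_C(\theta+\psi)$.

*Proof.* Let $c(u)$ minimize $\phi+\frac12\|\cdot-u\|^2$, and let $\xi(u)=u-c(u)$. These maps are continuous, and $\xi(u)\in\partial\phi(c(u))$ [12, section 31]. They define a member of $\Gamma$ along which $G_0=\theta(c)-\phi(c)$. Hence $\sigma(0)\le\max_C(\theta-\phi)$.

For $y\in\operatorname{dom}\psi$, the map $u\mapsto(y,u)$ lies in $\Gamma$, and $G_1(y,u)\le\theta(y)+\psi(y)$ by the Fenchel inequality. Hence $\sigma(1)\le\min_C(\theta+\psi)$.

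For the reverse inequalities, fix $\gamma\in\Gamma$. We claim that for any continuous map $p:\mathbb R^m\to C$ there is a point $u$ with

$$\theta(c(u))-\langle\xi(u),c(u)-p(u)\rangle\ge\theta(p(u)). \tag{7}$$

This is clear if $c(u)=p(u)$ for some $u$. Otherwise $n=(c-p)/\|c-p\|$ is continuous on $\mathbb R^m$. Let $a$ bound $\|c(u)+\xi(u)-u\|$, and let $R=a+2K$. By Brouwer's theorem there is a point $u\in RB$ with $u=-Rn(u)$. At this point

$$\langle\xi,n\rangle=\langle u,n\rangle+\langle c+\xi-u,n\rangle-\|c-p\|-\langle p,n\rangle\le-R+a+K=-K.$$

The left side of (7) is therefore at least $\theta(c)+K\|c-p\|\ge\theta(p)$, which proves the claim.

First let $p$ be constant, equal to a maximizer $x$ of $\theta-\phi$. Since $\phi^*(\xi)\ge\langle\xi,x\rangle-\phi(x)$, the point $u$ in (7) satisfies $G_0(\gamma(u))\ge\theta(x)-\phi(x)$.

Next let $p(u)=\nabla\psi^*(-\xi(u))$. Then $-\psi^*(-\xi)=\langle\xi,p\rangle+\psi(p)$, so the point $u$ in (7) satisfies

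$$G_1(\gamma(u))\ge\theta(p(u))+\psi(p(u))\ge\min_C(\theta+\psi).$$

Since $\gamma$ was arbitrary, both reverse inequalities follow. ■

For smooth data we have

$$\nabla G_t(c,\xi)=\big(\theta'(c)-\xi,\ (1-t)\nabla\phi^*(\xi)+t\nabla\psi^*(-\xi)-c\big). \tag{8}$$

Thus the critical points of $G_t$ correspond to the triples aligned at $t$, and they lie in $C\times KB$. Moreover,

$$\big|\,\|\nabla G_t(z)\|-\|z\|\,\big|\le2K,\qquad |\pi(\xi)|\le|\pi(0)|+2K\|z\|. \tag{9}$$

Let $S(t)$ be the set of critical points of $G_t$ at which $G_t=\sigma(t)$.

**LEMMA 5.** If the data are smooth, then $\sigma$ is finite, with Lipschitz constant $1+\max_{KB}|\pi|$, and every $S(t)$ is nonempty. At each $t\in(0,1)$ where $\sigma$ is differentiable,

$$\min_{(c,\xi)\in S(t)}\pi(\xi)\le-\sigma'(t)\le\max_{(c,\xi)\in S(t)}\pi(\xi).$$

*Proof.* Fix $t_0\in[0,1]$ and a sign $e=\pm1$. Write $t=t_0+e\tau$, for those $\tau\ge0$ which keep $t$ in $[0,1]$. Given $M>0$, consider the equation

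$$\frac{dz}{d\tau}=-M\,\frac{\nabla G_t(z)}{1+\|z\|}.$$

Its right side is locally Lipschitz, and bounded by (9). The solution map from time $0$ to time $\tau$ is therefore continuous and moves points a bounded distance, so composition with it carries $\Gamma$ into $\Gamma$. Along a solution, the derivative of $G_t(z)$ with respect to $\tau$ is

$$D(M,t,z)=-e\pi(\xi)-M\,\frac{\|\nabla G_t(z)\|^2}{1+\|z\|}.$$

We shall use the following observation twice.

(∗) *If $M_n\to\infty$, $t_n\to\bar t$ and $D(M_n,t_n,z_n)\ge b$ for a real number $b$, then a subsequence of $(z_n)$ converges to a critical point $(c,\xi)$ of $G_{\bar t}$ with $-e\pi(\xi)\ge b$.*

Indeed, the second estimate in (9) shows that $M_n\|\nabla G_{t_n}(z_n)\|^2/(1+\|z_n\|)^2$ is bounded. Hence $\|\nabla G_{t_n}(z_n)\|/(1+\|z_n\|)\to0$, and the first estimate shows that $(z_n)$ is bounded. Any cluster point has the stated properties.

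Take first $b=1+\max_{KB}|\pi|$. By (∗), there is an $M$ with $D(M,t,z)<b$ for all $t$ and $z$. Moving the members of $\Gamma$ along the solutions gives

$$\sigma(t_0+e\tau)\le\sigma(t_0)+b\tau. \tag{10}$$

This holds for all $t_0$ and both signs, and $\sigma(0)$ is finite by lemma 4. The Lipschitz property follows.

Now let $b$ be any real number such that $-e\pi(\xi)<b$ throughout $S(t_0)$. By (∗) again, there are $M$ and $\delta>0$ such that

$$D(M,t,z)<b\qquad\text{whenever }|t-t_0|\le\delta\text{ and }|G_t(z)-\sigma(t_0)|\le\delta.$$

Choose $\tau_0\in(0,\delta]$ with $|b|\tau_0\le\delta/2$, and let $0<\varepsilon<\delta/2$. A solution which starts with $G_{t_0}(z)<\sigma(t_0)+\varepsilon$ satisfies

$$G_t(z)<\sigma(t_0)+\varepsilon+b\tau\qquad\text{for }\tau\le\tau_0,$$

because at a first time of equality we would have $D\ge b$. Apply this to a member of $\Gamma$ on which $G_{t_0}<\sigma(t_0)+\varepsilon$, and let $\varepsilon\downarrow0$. We obtain (10) for this $b$ and all $\tau\le\tau_0$.

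If $S(t_0)$ were empty, then $b$ could be arbitrarily negative, contrary to the Lipschitz property. So $S(t_0)$ is a nonempty compact set. At an interior point of differentiability, (10) gives $e\sigma'(t_0)\le\max_{S(t_0)}(-e\pi)$ for both signs $e$. ■

We now remove the smoothness assumption. Let $A(t)$ be the set of triples $(x,y,\xi)$, aligned at $t$, for which $G_t((1-t)x+ty,\xi)=\sigma(t)$. By (5), this last condition can be written

$$\theta\big((1-t)x+ty\big)-(1-t)\phi(x)+t\psi(y)=\sigma(t). \tag{11}$$

**PROPOSITION 6.** Under the standing hypotheses of theorem 2, the function $\sigma$ is Lipschitz, with $\sigma(0)=\max_C(\theta-\phi)$ and $\sigma(1)=\min_C(\theta+\psi)$. The multifunction $A$ has nonempty values and compact graph. If $a<\pi(\xi)<b$ throughout $A(t_0)$, then all difference quotients of $-\sigma$ on some neighbourhood of $t_0$ in $[0,1]$ lie in $[a,b]$.

*Proof.* Convolve $\theta$, $\phi^*$ and $\psi^*$ with a smooth probability density supported in $n^{-1}B$. Each function changes by at most $K/n$ and keeps the Lipschitz constant $K$. The last two remain convex, so they are the conjugates of closed convex functions $\phi_n$ and $\psi_n$ with

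$$\phi-K/n\le\phi_n\le\phi+K/n,\qquad \psi-K/n\le\psi_n\le\psi+K/n.$$

In particular the domains are unchanged, and lemmas 4 and 5 apply to the new data. Denote the corresponding objects by $\theta_n,\pi_n,\sigma_n,S_n$. By (6), $|\sigma_n-\sigma|\le2K/n$. The functions $\sigma_n$ have a common Lipschitz constant, so $\sigma$ is Lipschitz and has the stated end values. The graph of $A$ is bounded, and it is closed because the three subdifferentials have closed graphs and $G$ and $\sigma$ are continuous.

Suppose that, along a sequence of indices $n\to\infty$, we have $t_n\to t_0$ and $(c_n,\xi_n)\in S_n(t_n)$. Put $x_n=\nabla\phi_n^*(\xi_n)$ and $y_n=\nabla\psi_n^*(-\xi_n)$. By (8),

$$\xi_n=\theta_n'(c_n),\qquad c_n=(1-t_n)x_n+t_ny_n.$$

These sequences are bounded; let $(x,y,\xi)$ be a cluster point of $(x_n,y_n,\xi_n)$. The gradient of each convolution is an average of gradients of the original function at points within distance $1/n$. The Clarke derivative is upper semicontinuous with compact convex values [1, section 2.1], so

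$$\xi\in\partial\theta\big((1-t_0)x+t_0y\big),\qquad x\in\partial\phi^*(\xi),\qquad y\in\partial\psi^*(-\xi).$$

Thus $(x,y,\xi)$ is aligned at $t_0$, and by uniform convergence it belongs to $A(t_0)$. Taking $t_n=t_0$ shows that $A(t_0)$ is nonempty.

Finally, suppose that $a<\pi<b$ on $A(t_0)$. By the preceding paragraph, there is an interval $I$, a neighbourhood of $t_0$ in $[0,1]$, such that $a<\pi_n<b$ on $S_n(t)$ for all $t\in I$ and all large $n$. By lemma 5, the difference quotients of $-\sigma_n$ on $I$ lie in $[a,b]$. Now let $n\to\infty$. ■

*Proof of theorem 2.* (a) Choose Borel selections of $A$ which minimize and maximize $\pi$ over $A(t)$, and call their last components $\xi_t^-$ and $\xi_t^+$. For instance, one can minimize $(\pm\pi(\xi),x,y,\xi)$ lexicographically, which gives Borel maps because the graph of $A$ is compact. By proposition 6,

$$\pi(\xi_t^-)\le-\sigma'(t)\le\pi(\xi_t^+)\qquad\text{for almost every }t.$$

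The continuous function

$$s\mapsto\int_0^s\pi(\xi_t^+)\,dt+\int_s^1\pi(\xi_t^-)\,dt$$

therefore takes the value $\sigma(0)-\sigma(1)$ at some $s\in[0,1]$. This value is the left side of (2). Use the maximizing selection on $[0,s]$ and the minimizing one on $(s,1]$.

(b) The hypothesis gives $\sigma(0)\le0\le\sigma(1)$. Suppose that the conclusion fails. By (11), whenever $\sigma(t)=0$ the function $\pi$ is positive on the compact set $A(t)$. By proposition 6, $\sigma$ is then strictly decreasing near each of its zeros. In particular $\sigma(s)<0$ for all small $s>0$, whether or not $\sigma(0)=0$. Since $\sigma(1)\ge0$, there is a first zero after such a point $s$. The function $\sigma$ is negative immediately to the left of that zero, a contradiction. ■

*Proof of theorem 1.* Apply theorem 2(a) with $\phi=\delta_X$, $\psi=\delta_Y$, $\theta=f$, and $C$ the convex hull of $X\cup Y$. The conditions $\zeta\in\partial\delta_X(x)$ and $-\zeta\in\partial\delta_Y(y)$ say that $x$ maximizes $\langle\zeta,\cdot\rangle$ over $X$ and that $y$ minimizes it over $Y$. Alignment is therefore condition (1), and for an aligned triple $\pi(\zeta)=-\langle\zeta,y-x\rangle$. Equation (2) is now the required identity. ■

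## 3. TWO EXAMPLES

By analogy with the classical theorem, one might hope to replace the integral in theorem 1 by a single value of its integrand. This fails even for a convex quadratic function.

*Example.* In $\mathbb R^2$, let $X=[-1,1]\times\{0\}$, $Y=\{(0,1)\}$ and $f=w^2$, where $w(u,v)=5u-10v+2$. Then

$$\min_Yf-\max_Xf=64-49=15.$$

Suppose that $(x,y,\zeta)$ satisfies (1) for some $t$, and evaluate $w$ at $(1-t)x+ty$, so that $\zeta=2w(5,-10)$. If $w=0$, then $\zeta=0$. If $w>0$, then $x=(1,0)$ and $\langle\zeta,y-x\rangle=-30w<0$. If $w<0$, then $x=(-1,0)$ and $\langle\zeta,y-x\rangle=30+50t$. So the integrand can never take a value in $(0,30)$. In particular, the map in theorem 1 cannot be chosen continuous.

The second example shows that theorem 2(b) depends on more than the continuity and boundary behaviour of the marks. In Section 2 we used the fact that the marked point is the gradient of $h_t$, and we now add a small rotational term to it. The mechanism, a closed curve transverse to a nonintegrable plane field, is familiar from contact geometry.

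*Example.* Let $C$ be the closed unit disc in $\mathbb R^2$, and let $\phi=\psi=1+\|\cdot\|^2+\delta_C$. With $s=1-2t$, the affine separators are

$$\ell_{\xi,s}=\langle\xi,\cdot\rangle+s\big(1-\|\xi\|^2/4\big),\qquad\|\xi\|\le2,\quad|s|\le1.$$

Theorem 2(b) says that, for every Lipschitz $\theta$ between $-\psi$ and $\phi$, some such pair $(\xi,s)$ satisfies

$$\theta(c)=\ell_{\xi,s}(c),\qquad\xi\in\partial\theta(c) \tag{12}$$

at the point $c=s\xi/2$.

Let $\xi_0=(1,0)$, and let $J$ be rotation through a right angle. Let $\beta(\xi,s)$ be smooth, with values in $[0,1]$, equal to $1$ near $(\xi_0,\frac12)$, and supported in as small a neighbourhood of that point as we wish. Given $0<\varepsilon<1/24$, move the marked point to

$$c=s\xi/2+\varepsilon\beta(\xi,s)J(\xi-\xi_0). \tag{13}$$

We construct a sandwiched function for which (12) and (13) have no common solution.

Write $\ell_0=\langle\xi_0,\cdot\rangle+\frac38$ for the separator with parameters $(\xi_0,\frac12)$, and $c_0=\xi_0/4$ for its marked point. For small $\rho>0$, define

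$$\theta(w)=\ell_0(w)-\tfrac58\max\{0,\,1-\|w-c_0\|/\rho\}.$$

This function lies strictly between $-\psi$ and $\phi$, and $\theta(c_0)=0$. Suppose that (12) and (13) hold. There are four cases.

(i) If $\|c-c_0\|>\rho$, then (12) forces $\xi=\xi_0$ and $s=\frac12$. Hence $c=c_0$, a contradiction.

(ii) If $0<\|c-c_0\|<\rho$, then $\|\xi\|\ge5/(8\rho)-1$, which exceeds $2$ for small $\rho$.

(iii) If $c=c_0$, then $\ell_{\xi,s}(c)=0$. However, $\|c-s\xi/2\|\le3\varepsilon$, so

$$|\ell_{\xi,s}(c)|\ge|s|\big(1+\|\xi\|^2/4\big)-6\varepsilon\ge\|s\xi\|-6\varepsilon\ge\tfrac12-12\varepsilon>0.$$

(iv) If $\|c-c_0\|=\rho$, put $\eta=\xi-\xi_0$ and $d=s-\frac12$, so that

$$c-c_0=\eta/4+d\xi/2+\varepsilon\beta J\eta.$$

Expanding the equation $\ell_{\xi,s}(c)=\ell_0(c)$ gives

$$d=-\frac{\|\eta\|^2}{2(3+\|\eta\|^2)}.$$

In particular $\eta\ne0$, since otherwise $c=c_0$. As $\eta_1\le1$ and $\|\eta\|\le3$, we have

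$$\rho\|\eta\|\ge\langle\eta,c-c_0\rangle=\frac{\|\eta\|^2(3-\eta_1)}{4(3+\|\eta\|^2)}\ge\frac{\|\eta\|^2}{24}.$$

Thus $\|\eta\|\le24\rho$, and so $\beta(\xi,s)=1$ if $\rho$ is small. The inclusion $\xi\in\partial\theta(c)$ makes $\eta$ a multiple of $c-c_0$, whence $\langle J\eta,c-c_0\rangle=0$. Therefore

$$\varepsilon\|\eta\|^2=-\tfrac12d\langle J\eta,\xi\rangle\le\|\eta\|^3/6.$$

This gives $\varepsilon\le4\rho$, which is false for small $\rho$.

So there is no solution once $\rho$ is small enough. Since the pairs $(\xi,s)$ form a compact set, the limiting argument of proposition 6 shows that a sufficiently fine mollification of $\theta$ is a smooth counterexample.

## 4. AN EXTENSION

Lewis and Ralph [3, theorems 7 and 8] extend their theorem to unbounded sets under two different hypotheses. Collinearity persists under each of them. Recall that a closed proper convex function is *cofinite* when its conjugate is everywhere finite, or equivalently when it grows faster than every multiple of the norm.

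**THEOREM 7.** Suppose that $\phi$ and $\psi$ are cofinite convex functions whose domains lie in a closed convex set $C\subset\mathbb R^m$. Suppose that $\theta$ is locally Lipschitz near $C$, with $\phi\ge\theta\ge-\psi$ on $C$. Assume either that

(i) the interiors of $\operatorname{dom}\phi$ and $\operatorname{dom}\psi$ intersect, or that

(ii) $\theta$ is globally Lipschitz on a neighbourhood of $C$.

Then for some $t\in[0,1]$ there is a triple $(x,y,\xi)$, aligned at $t$, which satisfies (3).

*Proof.* For large $k$, apply theorem 2(b) on $C\cap kB$ to $\phi+\delta_{kB}$, $\psi+\delta_{kB}$ and $\theta$. Call the resulting triple $(x^k,y^k,\xi^k)$.

The sequence $(\xi^k)$ is bounded. This is immediate under (ii). Under (i), both $\phi$ and $\psi$ are bounded above by some $a$ on a common ball of radius $r>0$, and so for large $k$

$$0\ge(\phi+\delta_{kB})^*(\xi^k)+(\psi+\delta_{kB})^*(-\xi^k)\ge2r\|\xi^k\|-2a.$$

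Let $R$ bound $\|\xi^k\|$, and fix $x_0\in\operatorname{dom}\phi$. For large $k$ the subgradient inequality gives

$$\phi(x^k)\le\phi(x_0)+R\|x^k-x_0\|.$$

By cofiniteness $(x^k)$ is bounded, and likewise so is $(y^k)$. For large $k$ both points therefore lie in the interior of $kB$. Then $\xi^k\in\partial\phi(x^k)$ and $-\xi^k\in\partial\psi(y^k)$, and by the Fenchel equality the truncation does not change the conjugates at $\xi^k$ and $-\xi^k$. Any such $k$ gives the required triple. ■

**COROLLARY 8.** Let $P$ and $Q$ be symmetric positive definite matrices, and let $k\ge0$. Suppose that $\theta:\mathbb R^m\to\mathbb R$ is continuously differentiable, with

$$-k-\tfrac12\langle Qx,x\rangle\le\theta(x)\le k+\tfrac12\langle Px,x\rangle\qquad\text{for all }x.$$

Then there are a point $c$ and a number $t\in[0,1]$ such that $\xi=\theta'(c)$ satisfies

$$\langle(P^{-1}+Q^{-1})\xi,\xi\rangle\le4k\qquad\text{and}\qquad c=\big((1-t)P^{-1}-tQ^{-1}\big)\xi.$$

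*Proof.* Apply theorem 7 to $\phi(x)=k+\frac12\langle Px,x\rangle$ and $\psi(x)=k+\frac12\langle Qx,x\rangle$. An aligned triple has $x=P^{-1}\xi$ and $y=-Q^{-1}\xi$, while $\pi(\xi)=\frac12\langle(P^{-1}+Q^{-1})\xi,\xi\rangle-2k$. ■

Lewis and Ralph observe that a continuously differentiable function with $|\theta|\le1+\|\cdot\|^2$ has gradient of norm at most $2$ somewhere. Corollary 8 shows that this happens at a point $c$ of the unit ball satisfying $c=\lambda\theta'(c)$ with $|\lambda|\le\frac12$.
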